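\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{assump}{Assumption (ORD)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}^d}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Convergence Rates for Wasserstein Unfolding\\ with an Exact or Simulated Noise Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Craig, Faktor, and Nachman proposed to remove detector effects from data, without binning, by minimizing a Wasserstein loss. We study how well this recovers the true distribution. We consider the quadratic loss on the $d$-dimensional torus, noise models that smooth by exactly $\beta>1$ derivatives, and true densities bounded above and below, and we measure error in $W_1$.

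With $n$ measured events and an exact noise model, the unregularized minimizer attains the minimax rate $n^{-1/(2\beta+d)}$ when $d\le4$. When $d\le3$ and $\beta\ge d+2$, its smooth observables are asymptotically normal and efficient. Now suppose that the noise model is known only through $m\lesssim n$ events simulated from a regular grid, with $d\ge3$ and $\beta>d/2$. If the density bounds are wide enough, the best worst-case rate over all such grids and all strengths of entropic regularization is $m^{-1/(d(\beta+1))}$. This is polynomially slower than the rate $m^{-1/(2\beta+d)}$ of a binned least squares fit. More simulation can repair the loss: for $d=3,4$ and $\beta\ge d+5$, a simulation of $n^{2-2/d}$ events on a suitable grid restores the minimax rate, in probability.
\end{abstract}

\section{Introduction}

A detector turns an event with true value $x$ into a measurement with law $\rho_x$. A population of events with law $\sigma$ is therefore seen as
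\[
N\sigma=\nu_\sigma:=\int\rho_x\,d\sigma(x).
\]
\emph{Unfolding} is the task of recovering the true law $\sigma_0$ from independent measurements $Y_1,\dots,Y_n$ with law $\nu_0:=N\sigma_0$. Let $\nu_n$ be their empirical measure. Craig, Faktor, and Nachman \cite{CFN} proposed the optimal transport (OT) estimator
\begin{equation}\label{exact}
\sigma_*\in\operatorname*{arg\,min}_{\sigma}W_2^2(\nu_\sigma,\nu_n),
\end{equation}
where $\sigma$ ranges over all probability measures. They also gave an algorithm for an entropic regularization of \eqref{exact} that needs only simulated draws from $\rho$.

Their motivation is that binning, the standard practice in particle physics, biases observables such as moments and scales badly with the dimension. Their experiments mostly measure success by the size of the loss. For $d\ge3$, however, the loss cannot be expected to fall below the sampling scale $W_2(\nu_0,\nu_n)\asymp n^{-1/d}$, and inverting $N$ magnifies errors. Three questions therefore remain. How close is the unfolded measure to $\sigma_0$? Are its observables free of bias at the scale of their statistical error? Does the method improve on binning when the noise model must be simulated?

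We address these questions for noise of finite order. In low dimension, with an exact noise model, nonnegativity of $\sigma$ is all the regularization that is needed. With a simulated noise model and $d\ge3$, the loss rewards spreading mass over many simulated events, and this hidden penalty can make OT unfolding less accurate than binning.

\subsection{Relation to Previous Work}
The paper \cite{CFN} gives sharp conditions for existence and uniqueness of minimizers. It lists stability, and convergence of the discrete problem, as open, and it contains no statistical rates.

Minimum Wasserstein estimators were studied in parametric models by Bassetti, Bodini, and Regazzini \cite{BBR}, Bernton et al.\ \cite{BJGR}, and Garc\'ia Trillos, Jaffe, and Sen \cite{GJS}. The limit law in \cite{BJGR} is one dimensional, and the rate in higher dimension is raised there as a question. Problem \eqref{exact} is infinite dimensional and ill-posed.

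Minimax deconvolution goes back to Fan \cite{Fan} and his contemporaries. For Wasserstein risk, see Dedecker and Michel \cite{DM} for supersmooth noise, Dedecker, Fischer, and Michel \cite{DFM} for noise of finite order on the line, and Rousseau and Scricciolo \cite{RS} and Scricciolo \cite{Sc} for multivariate models with a product structure. S\"ohl and Trabs \cite{ST} prove efficiency for linear functionals. These works use estimators with a bandwidth, a cutoff, or a prior. The exponent $1/(2\beta+d)$ is the familiar one, and it is also familiar that a projection method can tolerate noise in the operator \cite{HR}. Our contribution is the analysis of the OT estimators themselves.

We linearize the transport problem in the manner of Caracciolo et al.\ \cite{CLPS} and Ambrosio, Stra, and Trevisan \cite{AST}. Quantitative versions of this idea are due to Goldman, Huesmann, and Otto \cite{GHO}. Goldman, Koch, and Trevisan \cite{GKT} bound all moments of the displacement in uniform random matching, up to logarithms, and Gonz\'alez-Sanz, Mordant, and Sheng \cite{GMS} obtain fast rates for empirical potentials. Lemma \ref{lin} belongs to this line of work; we give a direct proof of the deterministic form that we need. Section \ref{sec:sim} borrows block approximation and an integrated Taylor estimate from entropic transport \cite{CPT}, and correction on shrinking batches from online allocation \cite{JK}.

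\subsection{Main Results}
True and measured events both lie in $\T=\R^d/\mathbb Z^d$, with geodesic distance $|x-y|$. We identify measures with their densities. Write $\|f\|_q$ for the $L^q$ norm and $\|f\|_{s,q}=\|(1-\Delta)^{s/2}f\|_q$ for the norm of $H^{s,q}$. The following assumption is in force throughout.

\begin{assump}
The map $x\mapsto\rho_x$ is narrowly continuous. For some $\beta>1$, the operator $N$ extends to an isomorphism $H^{s,q}\to H^{s+\beta,q}$ for all $s\in\R$ and $1<q<\infty$. The smooth density $N1$ is strictly positive.
\end{assump}

Examples are $N=(1-\Delta)^{-\beta/2}$, which for $\beta=2$ is periodized Laplace noise, and integer powers of the resolvent of any smooth, uniformly elliptic diffusion. The latter allow the resolution and bias of the detector to vary with position. Gaussian noise is not covered. For $\Lambda>1$, the true law ranges over
\[
\cS_\Lambda:=\{\sigma\in\P(\T):\ \Lambda^{-1}\le\sigma\le\Lambda\}.
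\]
These bounds are \emph{not} imposed in \eqref{exact}. Minimizers exist by compactness, and our results hold for any measurable choice of them. Set
\[
r_n:=\max\big\{n^{-1/(2\beta+d)},\ n^{-2/(d(\beta+2))}\big\},
\]
so that $r_n=n^{-1/(2\beta+d)}$ when $d\le4$.

\begin{theorem}[Exact noise model]\label{thm:rate}
For every $d\ge1$ and $\Lambda>1$,
\[
\sup_{\sigma_0\in\cS_\Lambda}\E\,W_1(\sigma_*,\sigma_0)\lesssim r_n .
\]
Every estimator has worst-case risk $\gtrsim n^{-1/(2\beta+d)}$ on $\cS_\Lambda$. Thus \eqref{exact} is minimax rate optimal for $d\le4$.
\end{theorem}

\begin{theorem}[Observables]\label{thm:clt}
Suppose $d\le3$, $\beta\ge d+2$, and $\sigma_0\in\cS_\Lambda$. Let $f\in C^\infty(\T)$, and let $u$ solve $N^*u=f$, where $N^*u(x)=\int u\,d\rho_x$. Then
\[
\int f\,d\sigma_*=\frac1n\sum_{j=1}^nu(Y_j)+o_P(n^{-1/2}).
\]
Hence $\sqrt n\int f\,d(\sigma_*-\sigma_0)$ converges in law to a centered normal with variance $\operatorname{Var}_{\nu_0}(u)$, which is the semiparametric efficiency bound.
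\end{theorem}

We now describe the discrete problem of \cite[\S3.1]{CFN} for a regular grid. Divide $\T$ into $L=h^{-d}$ cubes $Q_k$ of side $h$, with centers $x_k$. Independently of the data, draw $M$ independent samples from each $\rho_{x_k}$, and let $\hat\rho_k$ be their empirical measure. List all $m=LM$ samples as $y_1,\dots,y_m$. For a \emph{grid measure} $\sigma=\sum_k\bs_k\delta_{x_k}\in\P(\T)$, put $\hat\nu_\sigma=\sum_k\bs_k\hat\rho_k$. Given $\varepsilon\ge0$, let $\hat\sigma$ solve
\begin{equation}\label{discrete}
\min_{\sigma,\Gamma}\ \sum_{i,j}\Gamma_{ij}|y_i-Y_j|^2+\varepsilon\sum_{i,j}\Gamma_{ij}\log(mn\Gamma_{ij})+\varepsilon\sum_k\bs_k\log(L\bs_k),
\end{equation}
where $\Gamma$ couples $\hat\nu_\sigma$ with $\nu_n$. For comparison, let $\sigma_{\rm bin}$ minimize $\sum_k(\hat\nu_\sigma(Q_k)-\nu_n(Q_k))^2$ over grid measures with $\bs_k\le2\Lambda/L$.

\begin{theorem}[Simulation of at most comparable size]\label{thm:small}
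Suppose $d\ge3$, $\beta>d/2$, and $m\le An$ for a fixed $A$.
\begin{enumerate}[label=(\roman*)]
\item There are $\Lambda_0$ and $c>0$, depending only on $N$ and $A$, with the following property. For each $m$ there is $\sigma_0\in\cS_{\Lambda_0}$ such that, for each choice of $L,M$ with $LM=m$, with probability at least $1/2$,
\[
W_1(\hat\sigma,\sigma_0)\ge c\,m^{-1/(d(\beta+1))}\quad\text{simultaneously for all }\varepsilon\ge0 .
\]
\item If $\varepsilon=0$ and $h\asymp m^{-1/(d(\beta+1))}$, then $\sup_{\sigma_0\in\cS_\Lambda}\E\,W_1(\hat\sigma,\sigma_0)\lesssim m^{-1/(d(\beta+1))}$.
\item If $h\asymp m^{-1/(2\beta+d)}$, then $\sup_{\sigma_0\in\cS_\Lambda}\E\,W_1(\sigma_{\rm bin},\sigma_0)\lesssim m^{-1/(2\beta+d)}$.
\end{enumerate}
\end{theorem}

When $m\asymp n$, the binned fit is therefore minimax optimal, while OT unfolding is not, even if $\varepsilon$ is chosen from the data. For $d=6$ and $\beta=4$, the two rates are $n^{-1/14}$ and $n^{-1/30}$. Our last result shows how much simulation is enough to undo this.

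\begin{theorem}[Large simulation]\label{thm:large}
Suppose $d\ge3$, $\beta\ge d+5$, $\varepsilon=0$, and
\[
r_n\le h\le n^{-1/(d(\beta+1))},\qquad \frac m{\log^2m}\ge n^{1-2/d}\,h^{-2\beta-2}.
\]
Then $W_1(\hat\sigma,\sigma_0)=O_P(h)$ as $n\to\infty$, uniformly over $\sigma_0\in\cS_\Lambda$. In particular, for $d=3,4$, the choices $r_n\le h\le2r_n$ and $m\ge n^{2-2/d}$ give the minimax rate in probability.
\end{theorem}

\subsection{Future work}
We do not show that $r_n$ is the true rate of \eqref{exact} for $d\ge5$, and we suspect that it is not. Nor do we show that the simulation size in Theorem \ref{thm:large} is necessary, since our lower bound covers only $m\lesssim n$. The restrictions $\beta\ge d+2$ and $\beta\ge d+5$ come from the proofs. Domains with boundary and vanishing densities are also left open.

\subsection{Outline}
In \S\ref{sec:growth} we prove a deterministic growth inequality for the loss. We apply it to the exact noise model in \S\ref{sec:exact}, and we treat the simulated model in \S\ref{sec:sim}. The minimax lower bound and the analysis of the binned fit use standard methods and appear in the Supplementary Material.

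\section{Growth of the Wasserstein Loss}\label{sec:growth}

\subsection{Preliminaries}
Unless stated otherwise, constants depend only on $d,N,\Lambda,A$ and the exponents in use. Fix $0<\gamma<\alpha<\min\{1,\beta-1\}$. Call a probability density $\mu$ \emph{admissible} if $\mu\ge1/B$ and $\|\mu\|_{C^{1,\alpha}}\le B$. By (ORD) and Sobolev embedding, we may fix $B$ so that every $\nu_\sigma$ with $\sigma\in\cS_{2\Lambda}$ is admissible, as are its small mean zero perturbations in $C^{1,\alpha}$.

For admissible $\mu$, let $\cL_\mu u=-\operatorname{div}(\mu\nabla u)$, inverted on functions of mean zero. Elliptic regularity and duality give
\begin{equation}\label{ell}
\|\cL_\mu^{-1}f\|_{s+2,q}\asymp\|f\|_{s,q},\qquad -2-\gamma\le s\le\gamma,\quad 1<q<\infty .
\end{equation}
For probability densities $\mu,\mu'$ and $1<k<\infty$, the Benamou--Brenier formula along the linear interpolation gives \cite{Pey,Led}
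\begin{equation}\label{BB}
W_k(\mu,\mu')\lesssim\|\mu-\mu'\|_{-1,k},\qquad W_\infty(\mu,\mu')\lesssim\|\nabla\Delta^{-1}(\mu-\mu')\|_\infty .
\end{equation}
The first bound needs $\mu$ bounded below, and the second needs both densities bounded below. Let $\cM$ be the Hardy--Littlewood maximal operator. For periodic Sobolev functions on $\R^d$, and $x,z$ outside a null set \cite{BH},
\begin{equation}\label{max}
\begin{aligned}
|u(z)-u(x)|&\lesssim|z-x|\,\big(\cM\nabla u(x)+\cM\nabla u(z)\big),\\
|u(z)-u(x)-\nabla u(x)\cdot(z-x)|&\lesssim|z-x|^2\big(\cM D^2u(x)+\cM D^2u(z)\big).
\end{aligned}
\end{equation}

Fix $\nu\in\P(\T)$ and put $F(\mu)=\frac12W_2^2(\mu,\nu)$. If $\mu$ has a density, there are Kantorovich potentials with $\varphi(x)=\min_y\{\frac12|x-y|^2+g(y)\}$, and the minimum is attained a.e.\ at the optimal map $y=T(x)=x-\nabla\varphi(x)$ \cite{McC}. We call $\varphi$ the \emph{potential of $\mu$} and give it mean zero unless stated otherwise. It is Lipschitz with a dimensional constant, and by duality
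\begin{equation}\label{sub}
F(\lambda)\ge F(\mu)+\la\varphi,\lambda-\mu\ra\qquad\text{for all }\lambda\in\P(\T).
\end{equation}
Finally, $P_t=e^{t\Delta}$, and $\nu^a=\eta_a*\nu$, where $\eta_a$ is a standard even mollifier supported in the ball of radius $a$.

\subsection{Linearization of the potential}
The displacement $\nabla\varphi$ is as large as the Wasserstein distance. The potential itself, however, agrees with its linearization up to the \emph{square} of a Wasserstein distance.

\begin{lemma}\label{lin}
Let $\mu$ be admissible, with potential $\varphi$, and let $2\le q<\infty$. Then
\begin{enumerate}[label=(\roman*)]
\item $\|\nabla\varphi\|_{2q}\lesssim W_{2q}(\mu,\nu)$;
\item $\|\varphi-\cL_\mu^{-1}(\mu-\nu^a)\|_q\lesssim\|\nu^a\|_{2q}\,(W_{4q}(\mu,\nu)+a)^2$ for $0<a\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $X\sim\mu$, $U=-\nabla\varphi(X)$, and $Y=X+U$. By gluing, there are $Z\sim\mu$ and a random vector $V$ with $Y=Z+V$ in $\T$ and $\omega:=(\E|V|^{2q})^{1/2q}=W_{2q}(\mu,\nu)$. Let $\tau=(\E|U|^{2q})^{1/2q}\ge\omega$. Define $w$, of mean zero, by
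\[
\int\nabla w\cdot\nabla u\,d\mu=-\E[V\cdot\nabla u(Z)]\quad\text{for all smooth }u .
\]
By \eqref{ell}, $\|\nabla w\|_{2q}\lesssim\omega$. Put $f=\varphi-w$. Since $\E u(X)=\E u(Z)$,
\[
\la\cL_\mu f,u\ra=\E\big[u(Z)-u(X)-\nabla u(X)\cdot(U-V)\big]+\E\big[V\cdot(\nabla u(Z)-\nabla u(X))\big].
\]
Here $Z=X+U-V$ in $\T$. By \eqref{max}, H\"older's inequality, and the maximal theorem, the right side is $O(\tau^2\|D^2u\|_{q'})$, where $q'$ is the conjugate exponent. Hence $\|f\|_q\lesssim\tau^2$ by \eqref{ell}.

Next, $\varphi(Z)\le\frac12|V|^2+g(Y)=\frac12|V|^2+\varphi(X)-\frac12|U|^2$. Applying \eqref{max} to $w$ and then Young's inequality, we obtain
\[
f(X)\ge f(Z)-G+\tfrac14|U|^2,\qquad G:=C\big(|V|^2+\cM\nabla w(X)^2+\cM\nabla w(Z)^2\big),
\]
with $\E G^q\lesssim\omega^{2q}$. The increasing function $\Theta(t)=|t|^{q-1}t$ satisfies $\Theta(t+s)-\Theta(t)\ge2^{1-q}s^q$ for $s\ge0$. Therefore
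\[
\Theta(f(X))-\Theta(f(Z))\ge c|U|^{2q}-C\big(G|f(Z)|^{q-1}+G^q\big).
\]
The left side has mean zero. Thus $\tau^{2q}\lesssim\omega^2\tau^{2q-2}+\omega^{2q}$, and so $\tau\lesssim\omega$.

(ii) Let $Z'=Y+\zeta$, where $\zeta\sim\eta_a$ is independent of $X$. Then $Z'\sim\nu^a$, and since $\E\zeta=0$,
\[
\la\cL_\mu\varphi-(\mu-\nu^a),u\ra=\E\big[u(Z')-u(X)-\nabla u(X)\cdot(U+\zeta)\big].
\]
With $H=\cM D^2u$, this is $O(\E[(|U|+a)^2(H(X)+H(Z'))])$. By (i), the factor $(|U|+a)^2$ has $L^{2q}$ norm $\lesssim(W_{4q}(\mu,\nu)+a)^2$. For the conjugate exponent $b=(2q)'$, H\"older's inequality gives $\E H(Z')^b\le\|H\|_{q'}^b\|\nu^a\|_{2q-1}$, and also $\E H(X)^b\lesssim\|H\|_{q'}^b$. Since $1\le\|\nu^a\|_{2q-1}\le\|\nu^a\|_{2q}$, the claim follows from \eqref{ell}.
\end{proof}

\subsection{Nonnegativity as regularization}
The next lemma is the interpolation inequality that would be available if $\sigma$ had a bounded density. It holds because $\sigma\ge0$.

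\begin{lemma}\label{pos}
Let $p,q\in(1,\infty)$ be conjugate, and let $d/q<s<S$. For $\sigma\in\P(\T)$ and $\bar\sigma\in\cS_{2\Lambda}$,
\[
\|\sigma-\bar\sigma\|_{-s,p}\lesssim\|\sigma-\bar\sigma\|_{-S,p}^{s/S}\lesssim1 .
\]
\end{lemma}

\begin{proof}
The last bound is dual to $H^{S,q}\subset C^0$. Let $e=\sigma-\bar\sigma\ne0$, and choose $R\le1$ with $R^S\asymp\|e\|_{-S,p}$. Then $\|P_te\|_p\lesssim(1+t^{-S/2})R^S$, and in particular $\|P_{R^2}\sigma\|_p\lesssim1$. Partition $\T$ into equal cubes $Q$ of side $\asymp R$. On $Q$ we have $P_{R^2}\sigma\gtrsim R^{-d}\sigma(Q)$, so $(\sum_Q\sigma(Q)^p)^{1/p}\lesssim R^{d/q}$.

For $t\le R^2$, consider the map $(c_Q)\mapsto\sum_Qc_QP_t(\sigma|_Q)/\sigma(Q)$, omitting cubes of zero mass. Its norm is at most $1$ from $\ell^1$ to $L^1$, and $\lesssim t^{-d/2}$ from $\ell^\infty$ to $L^\infty$. By Riesz--Thorin, $\|P_t\sigma\|_p\lesssim(R^2/t)^{d/2q}$, and the same bound holds for $P_te$. Since $(1-\Delta)^{-s/2}$ is a multiple of $\int_0^\infty t^{s/2-1}\exp(-t)P_t\,dt$,
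\[
\|e\|_{-s,p}\lesssim\int_0^{R^2}t^{s/2-1}(R^2/t)^{d/2q}\,dt+R^S\int_{R^2}^\infty t^{(s-S)/2-1}\,dt\lesssim R^s.\qedhere
\]
\end{proof}

\subsection{The growth inequality}
From now on $p=q'$, where $q\ge2$ is any exponent with $d/q<\min\{1,\beta-1-\alpha,\beta/2\}$. Given $0<r\le1$ and $\bar\sigma\in\cS_{2\Lambda}$, define
\[
a=r^{1+\beta/2},\qquad\bar\mu=N\bar\sigma,\qquad\xi=\nu^a-\bar\mu,
\]
\begin{equation}\label{K}
K=\|\nu^a\|_{2q}+\frac{\|\xi\|_{-1,4q}}a+\frac{\|\xi\|_{-2,q}}{r^{\beta+1}}+\frac{\|\xi\|_{-2-\gamma,q}}{r^{\beta+2+\gamma}}\ \ge1 .
\end{equation}
If $\bar\mu+b$ is admissible, denote its potential by $\varphi_b$. Lemma \ref{lin} and \eqref{BB} give
\begin{equation}\label{phib}
\|\varphi_b-\cL_{\bar\mu+b}^{-1}(b-\xi)\|_q\lesssim K\,(Ka+\|b\|_{-1,4q})^2 .
\end{equation}
The \emph{scale} of a probability measure $\sigma\ne\bar\sigma$ is the number $R\in2^{\mathbb Z}$ with $R\le\|\sigma-\bar\sigma\|_{-\beta-1,p}^{1/(\beta+1)}<2R$. By Lemma \ref{pos} and (ORD), $R\lesssim1$ and
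\begin{equation}\label{scale}
W_1(\sigma,\bar\sigma)\lesssim\|\sigma-\bar\sigma\|_{-1,p}\lesssim R,\qquad\|\nu_\sigma-\bar\mu\|_{s,p}\lesssim R^{\beta-s}\quad(-1\le s\le\gamma).
\end{equation}

\begin{proposition}\label{growth}
For each scale $R$ there is a set $\Phi_R$ of at most $\exp(CR^{-d})$ continuous functions, determined by $\nu,\bar\sigma,r$, with the following properties. Every $\varphi\in\Phi_R$ satisfies $\|\varphi\|_\infty\lesssim K^3\max\{R,r\}^{(\beta+1)q/(q+d)}$. For every $\sigma$ of scale $R$ there is $\varphi\in\Phi_R$ such that, for all $\lambda\in\P(\T)$,
\begin{equation}\label{gr}
F(\lambda)-F(\bar\mu)\ge cK^{-1}R^{2\beta+2}-CK^Cr^{2\beta+2}+\la\varphi,\lambda-\nu_\sigma\ra .
\end{equation}
\end{proposition}

For the exact noise model we take $\lambda=\nu_\sigma$, and the last term vanishes.

\begin{proof}
Let $\mu=\nu_\sigma$ and $v=\cL_{\bar\mu}^{-1}(\mu-\bar\mu)$. The density $\mu$ may be unbounded, so we pass through a smooth perturbation of $\bar\mu$.

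By \eqref{ell} and \eqref{scale}, $\|v\|_{1,p}\asymp R^{\beta+1}$ and $\|v\|_{2,p}\lesssim R^\beta$. A smooth Fourier cutoff at a large multiple of $1/R$ therefore retains half of $\|v\|_{1,p}$. By duality, there is a mean zero trigonometric polynomial $f$ of degree $\lesssim1/R$ with
\[
\|f\|_{-1,q}\le1,\qquad\la f,v\ra\gtrsim R^{\beta+1}.
\]
The second property survives a change of $f$ by a small constant in $H^{-1,q}$. We may thus take $f$ from a fixed net of cardinality at most $\exp(CR^{-d})$.

Put $b=\theta R^{\beta+1}f$, where $\theta=\theta_0/K$ and $\theta_0$ is a small constant. By the Bernstein and Sobolev inequalities,
\[
\|b\|_{s,q}\lesssim\theta R^{\beta-s}\quad(s\ge-1),\qquad\|b\|_{-1,4q}\lesssim\theta R^{\beta+1-d/q},\qquad\|b\|_{C^{1,\alpha}}\lesssim\theta .
\]
So $\bar\mu+b$ is admissible. Let $\Phi_R$ consist of the resulting potentials $\varphi_b$. By \eqref{phib}, $\|\varphi_b\|_q\lesssim K^3\max\{R,r\}^{\beta+1}$. As $\varphi_b$ is Lipschitz with mean zero, $\|\varphi_b\|_\infty^{q+d}\lesssim\|\varphi_b\|_q^q$. This proves the first claim.

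Two applications of \eqref{sub} give
\[
F(\lambda)-F(\bar\mu)\ge\la\varphi_0,b\ra+\la\varphi_b,\mu-\bar\mu-b\ra+\la\varphi_b,\lambda-\mu\ra .
\]
Both $G=b$ and $G=\mu-\bar\mu-b$ satisfy $\|G\|_p\lesssim R^\beta$ and $\|G\|_{\gamma,p}\lesssim R^{\beta-\gamma}$. Insert \eqref{phib} into the first two terms, and bound the pairings that contain $\xi$ by $\|\xi\|_{-2-\gamma,q}\|G\|_{\gamma,p}$. Since $2d/q<\beta$, these two terms add up to
\[
\la\cL_{\bar\mu+b}^{-1}b,\ \mu-\bar\mu-b\ra+O\big(Kr^{\beta+2+\gamma}R^{\beta-\gamma}+K^3r^{\beta+2}R^\beta+K\theta^2R^{2\beta+2}\big).
\]
We have $\la\cL_{\bar\mu+b}^{-1}b,b\ra\lesssim\|b\|_{-1,2}^2\lesssim\theta^2R^{2\beta+2}$. Moreover,
\[
\cL_{\bar\mu+b}^{-1}b-\cL_{\bar\mu}^{-1}b=\cL_{\bar\mu+b}^{-1}\operatorname{div}(b\nabla\cL_{\bar\mu}^{-1}b)
\]
has $H^{1,q}$ norm $\lesssim\|b\|_\infty\|b\|_{-1,q}\lesssim\theta^2R^{\beta+1}$. The main term is therefore $\la b,v\ra+O(\theta^2R^{2\beta+2})$, and $\la b,v\ra\gtrsim\theta R^{2\beta+2}$. For $\theta_0$ small, the errors quadratic in $\theta$ are absorbed. Young's inequality handles the other two and yields \eqref{gr}.
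\end{proof}

\section{Unfolding with an Exact Noise Model}\label{sec:exact}
In the rest of the paper, $\nu=\nu_n$.

\subsection{Rate of convergence}
We apply Proposition \ref{growth} around a measure $\bar\sigma$ that has absorbed the low frequency fluctuations of the data. This measure appears only in the proofs.

\begin{proposition}\label{comp}
Let $\sigma_0\in\cS_\Lambda$ and $r_n\le r\le1$. There is a function of the data $\bar\sigma\in\cS_{2\Lambda}$ such that $\E\,W_1(\bar\sigma,\sigma_0)\lesssim r$ and the quantity \eqref{K} satisfies $\E K^k\lesssim1$ for each fixed $k$.
\end{proposition}

\begin{proof}
The condition $r\ge r_n$ means that $nr^{2\beta+d}\ge1$ and $na^d\ge1$. Let $\psi_{ji}$, $j\ge0$, be periodized Daubechies wavelets of regularity greater than $\beta+4$, scaled so that the $2^{jd/2}\psi_{ji}$ are orthonormal. For $\zeta=\sum\zeta_{ji}\psi_{ji}$, let $[\zeta]_{j,k}^k$ be the average of $|\zeta_{ji}|^k$ over $i$. The embeddings between Besov and Sobolev spaces give
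\begin{equation}\label{besov}
\sup_j2^{js}[\zeta]_{j,k}\lesssim\|\zeta\|_{s,k}\lesssim\sum_j2^{js}[\zeta]_{j,k}.
\end{equation}
Take $\zeta=N^{-1}(\nu_n^a-\nu_0)$, which has mean zero. Let $k\ge2$, and write $t=2^jr$.

Suppose first that $2^ja\le1$. The centered part of $\zeta_{ji}$ is $\la\eta_a*u,\nu_n-\nu_0\ra$, where $u=(N^*)^{-1}(2^{jd}\psi_{ji})$ satisfies $\|u\|_k\lesssim2^{j(\beta+d-d/k)}$. Since $2^{jd}\le n$, Rosenthal's inequality bounds its $k$th moment norm by $C2^{j\beta}(2^{jd}/n)^{1/2}$. The mean satisfies $\|\E\zeta\|_{-2,k}\lesssim a^2\|\nu_0\|_{\beta,k}\lesssim a^2$, and so it contributes $O((2^ja)^2)$ to $[\zeta]_{j,k}$. The inequality $(2^{jd}/n)^{1/2}\le(2^ja)^2$ holds when $2^j=1/r$ and when $2^j=1/a$, hence also in between.

For $2^ja>1$, we use $[\zeta]_{j,k}\lesssim2^{j\beta}\|\nu_n^a-\nu_0\|_k$ and $\E\|\nu_n^a\|_k^k\lesssim1$, which again follows from Rosenthal's inequality. Altogether, since $\beta+d/2\ge3/2$,
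\begin{equation}\label{zeta}
\big(\E[\zeta]_{j,k}^k\big)^{1/k}\lesssim\begin{cases}t^{3/2},&t\le1,\\2^{j\beta}\min\{2^ja,1\}^2,&t>1.\end{cases}
\end{equation}

Define
\[
\bar\sigma=\sigma_0+\sum_{j:\,t\le1}\sum_i\zeta_{ji}\mathbf 1_{\{|\zeta_{ji}|\le ct\}}\psi_{ji}.
\]
The correction has mean zero and is $O(c)$ uniformly, so $\bar\sigma\in\cS_{2\Lambda}$ for $c$ small. By \eqref{besov} and \eqref{zeta}, $\E\,W_1(\bar\sigma,\sigma_0)\lesssim\sum_{t\le1}2^{-j}t^{3/2}\lesssim r$.

The wavelet coefficients of $N^{-1}\xi$ are those $\zeta_{ji}$ that were not used. For $t\le1$, their $k$th powers are at most $|\zeta_{ji}|^l(ct)^{k-l}$ in absolute value, for any $l\ge k$. Taking $l=2(\beta+2)k$ in \eqref{zeta} gives $(\E[N^{-1}\xi]_{j,k}^k)^{1/k}\lesssim t^{\beta+3}=2^{j\beta}(2^ja)^2t$. Consequently
\[
\big(\E\|\xi\|_{-s,k}^k\big)^{1/k}\lesssim\sum_j2^{-js}\min\{2^ja,1\}^2\min\{2^jr,1\}.
\]
For $s=1$, $2$, and $2+\gamma$, the sum is $O(a)$, $O(a^2\log(2r/a))$, and $O(a^2r^\gamma)$, respectively. Since $a^2=r^{\beta+2}$ and $k$ is arbitrary, all moments of $K$ are bounded.
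\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Take $r=r_n$ and $\bar\sigma$ from Proposition \ref{comp}. We have $F(\nu_{\sigma_*})\le F(\bar\mu)$. Unless $\sigma_*=\bar\sigma$, inequality \eqref{gr} with $\lambda=\nu_{\sigma_*}$ shows that $\sigma_*$ has scale $R\lesssim K^Cr$. By \eqref{scale}, $W_1(\sigma_*,\sigma_0)\lesssim K^Cr+W_1(\bar\sigma,\sigma_0)$, and we take expectations. The lower bound is proved in \S\ref{app:lower}.
\end{proof}

\subsection{Smooth observables}
Proposition \ref{growth} also bounds how far the minimum of the loss lies below $F(\bar\mu)$. This forces the Lagrange multiplier of the constraint $\sigma\ge0$ to be small, so that smooth observables behave as if the constraint were absent.

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Keep $r=n^{-1/(2\beta+d)}$ and $\bar\sigma$ as above, and let $\mu_*=\nu_{\sigma_*}$. For $g\in\R^n$ put $\varphi^g(x)=\min_j\{\frac12|x-Y_j|^2+g_j\}$. Then $F(\nu_\sigma)$ is the maximum of $\la N^*\varphi^g,\sigma\ra-\frac1n\sum_jg_j$ over a large cube in $\R^n$. This expression is continuous, affine in $\sigma$, and concave in $g$. By the minimax theorem, $\mu_*$ has a potential $\varphi$ such that $\sigma_*$ minimizes $\sigma\mapsto\la N^*\varphi,\sigma\ra$.

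Add a constant to $\varphi$ so that $\psi:=N^*\varphi$ has minimum zero. Then $\la\psi,\sigma_*\ra=0$, and \eqref{sub} and \eqref{gr} give
\[
(2\Lambda)^{-1}\|\psi\|_1\le\la\psi,\bar\sigma\ra=\la\varphi,\bar\mu-\mu_*\ra\le F(\bar\mu)-F(\mu_*)=O_P(r^{2\beta+2}).
\]
The Lipschitz function $\varphi$ vanishes somewhere, so also $\|\psi\|_{\beta+1,k}\lesssim1$ for every $1<k<\infty$.

The map $x\mapsto x-\nabla\varphi(x)$ sends $\mu_*$ to $\nu_n$, and $u$ is smooth. By Taylor's formula,
\begin{equation}\label{taylor}
\int f\,d\sigma_*-\int u\,d\nu_n=\la u,\mu_*-\nu_n\ra=\int\nabla u\cdot\nabla\varphi\,d\mu_*+O(F(\mu_*)).
\end{equation}
By \eqref{BB}, $F(\mu_*)\le F(\bar\mu)\lesssim K^2r^{\beta+2}$. This is $o_P(n^{-1/2})$ because $d\le3$.

Fix a small $\delta>0$ and $k>d/\delta$. Then $\|\mu_*\|_{\beta-\delta,k'}\lesssim\|\sigma_*\|_{-\delta,k'}\lesssim1$. By duality and interpolation,
\[
\Big|\int\nabla u\cdot\nabla\varphi\,d\mu_*\Big|\lesssim\|\varphi\|_{1+\delta-\beta,k}\lesssim\|\psi\|_{1+\delta,k}\lesssim\|\psi\|_{-d,k}^\vartheta\|\psi\|_{\beta+1,k}^{1-\vartheta},\qquad\vartheta=\frac{\beta-\delta}{\beta+1+d}.
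\]
Since $\|\psi\|_{-d,k}\lesssim\|\psi\|_1$, this is $O_P(r^{(2\beta+2)\vartheta})$. It is $o_P(n^{-1/2})$ for small $\delta$, provided that
\[
4\beta(\beta+1)-(2\beta+d)(\beta+1+d)>0 .
\]
The left side is increasing for $\beta\ge d+2$, and at $\beta=d+2$ it equals $12+3d-2d^2>0$. Thus \eqref{taylor} gives the expansion, and the central limit theorem gives the limit law.

Finally, the submodels $\sigma_0+tw$, with $w$ smooth and of mean zero, have scores $Nw/\nu_0$. These are dense among centered functions in $L^2(\nu_0)$. So $u-\la u,\nu_0\ra$ is the efficient influence function; see \cite[\S25.3]{vdV}.
\end{proof}

\section{Unfolding with a Simulated Noise Model}\label{sec:sim}
In this section $d\ge3$ and $\beta>d/2$.

\subsection{Discretization}

\begin{lemma}\label{grid}
For each $\sigma\in\cS_\Lambda$ there is a grid measure $\sigma'$ with weights at most $2\Lambda/L$, uniform if $\sigma=1$, such that
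\[
\|\sigma'-\sigma\|_{-s,k}\lesssim h^s\quad\big(1<k<\infty,\ s>d(1-1/k)\big),\qquad\E\,W_2^2(\hat\nu_{\sigma'},\nu_\sigma)\lesssim m^{-2/d}+h^{2\beta+2}.
\]
Also $\E\,W_2^2(\nu_n,\nu_0)\lesssim n^{-2/d}$, with a constant depending only on $d$ and $\inf\nu_0$.
\end{lemma}

\begin{proof}
Let $\sigma^\circ=\sum_k\sigma(Q_k)\delta_{x_k}$. Obtain $w$ from $\sigma-\sigma^\circ$ by a smooth even Fourier cutoff that equals one for frequencies up to $c/h$ and zero beyond $2c/h$. Comparing the cutoff kernel at $x_k$ and at other points of $Q_k$ gives $\|w\|_\infty\lesssim c\Lambda$. Put $\sigma'=\sigma^\circ+L^{-1}\sum_kw(x_k)\delta_{x_k}$. For $c$ small its weights lie in $[0,2\Lambda/L]$, and sampling $w$ on the grid does not alter its Fourier coefficients up to frequency $c/h$. So those coefficients of $\sigma'-\sigma$ vanish; in particular $\sigma'$ has mass one. If $\sigma=1$, then $w=0$.

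The Littlewood--Paley piece of $\sigma'-\sigma$ at frequency $2^j\gtrsim1/h$ is $O(1)$ in $L^1$ and $O((2^jh)^d)$ in $L^\infty$. It is therefore $O((2^jh)^{d(1-1/k)})$ in $L^k$, and summing gives the first bound.

By \eqref{BB}, $W_2^2(\hat\nu_{\sigma'},\nu_\sigma)\lesssim t+\|P_t(\hat\nu_{\sigma'}-\nu_{\sigma'})\|_{-1,2}^2+h^{2\beta+2}$. Each Fourier coefficient of $\hat\nu_{\sigma'}-\nu_{\sigma'}$ is centered with variance $\lesssim1/m$, so the middle term has mean $\lesssim t^{1-d/2}/m$. Take $t=m^{-2/d}$. The argument for $\nu_n$ is the same.
\end{proof}

\subsection{Simulation of at most comparable size}
To resolve a narrow peak, $\hat\sigma$ must put much of its mass on a small fraction of the simulated events. Those events are sparse, so transporting them to the data is expensive. We show that this expense outweighs the gain in fit.

\begin{proof}[Proof of Theorem \ref{thm:small}(i)]
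Let $\delta\in(0,1/4)$ be small, to be chosen, and let $\kappa=(3\delta)^d$. \emph{In this proof, implicit constants do not depend on $\delta$.} For $1/R\in\mathbb N$, let $E$ and $E'$ be the unions of the cubes of sides $\delta R$ and $2\delta R$ centered on $R\mathbb Z^d$. Put
\[
\sigma_0=\tfrac12+\tfrac12\delta^{-d}\mathbf 1_E\in\cS_{\Lambda_0},\qquad\Lambda_0=\delta^{-d}.
\]
The function $\sigma_0-1$ has no frequencies below $1/R$. By (ORD), the embedding $H^{1,2d}\subset L^\infty$, and \eqref{BB},
\[
\|\nu_0-N1\|_\infty\lesssim\delta^{-d}R^{\beta-1},\qquad W_2(\nu_0,N1)\lesssim\delta^{-d}R^{\beta+1}.
\]
Choose $R$ within a factor two of $c_\delta m^{-1/(d(\beta+1))}$, with $c_\delta$ so small that the left sides are at most $1$ and $m^{-1/d}$. Since also $\nu_0\ge\frac12N1$, we have $\nu_0\asymp1$.

If $h>\delta R$, then $W_1(\hat\sigma,\sigma_0)\ge\int\min_k|x-x_k|\,d\sigma_0\gtrsim\delta R$, and we are done. Assume $h\le\delta R$. Then $E'$ contains at most $\kappa L$ grid points, so the set $I$ of indices of samples generated from $E'$ has at most $\kappa m$ elements. Let $D=W_2(\frac1m\sum_i\delta_{y_i},\nu_n)$. Lemma \ref{grid} with $\sigma=1$ and the triangle inequality give $\E D^2\lesssim m^{-2/d}$.

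Write $\mathcal C(\Gamma)=\sum\Gamma_{ij}|y_i-Y_j|^2$ and $\mathcal H(\Gamma)=\sum\Gamma_{ij}\log(mn\Gamma_{ij})$. The latter is the average over $j$ of the relative entropy of $(n\Gamma_{ij})_i$ with respect to the uniform law, so $0\le\mathcal H\le\log m$. Let $(\hat\sigma,\Gamma)$ solve \eqref{discrete}, and put
\[
\tau=\max\{\varepsilon,m^{-2/d}\},\qquad e_\tau=\tfrac d2\log_+(1/\tau).
\]
We claim that
\begin{equation}\label{up}
\mathcal C(\Gamma)/\tau+\mathcal H(\Gamma)\le e_\tau+C+Cm^{2/d}D^2 .
\end{equation}
We compare with uniform weights, for which the last term of \eqref{discrete} takes its least value, zero. Let $\Gamma^0$ be an optimal plan for $D$.

If $\varepsilon=\tau$, partition $\T$ into $O(\exp e_\tau)$ cubes of diameter $\lesssim\sqrt\tau$. Modify $\Gamma^0$ by resampling the data point uniformly among the data in its cube. The marginals are unchanged and the cost is $\lesssim D^2+\tau$. The new value of $\mathcal H$ is the mutual information of the two indices, which is at most the logarithm of the number of cubes. Minimality gives \eqref{up}.

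If $\varepsilon<\tau$, then $e_\tau=\log m$, and comparison with $\Gamma^0$ gives $\mathcal C(\Gamma)+\varepsilon(\mathcal H(\Gamma)-\log m)\le D^2$. The bracket is nonpositive, so we may replace $\varepsilon$ by $\tau$. This again gives \eqref{up}.

For a bound in the other direction, let $\lambda=\frac1m\sum_i\kappa^{-\mathbf 1_I(i)}\delta_{y_i}$, a measure of mass at most $2$. The Gibbs variational inequality, applied to each column of $\Gamma$, gives
\[
\mathcal C(\Gamma)/\tau+\mathcal H(\Gamma)-\hat\sigma(E')\log\frac1\kappa\ \ge\ -\frac1n\sum_j\log\int\exp\Big(-\frac{|y-Y_j|^2}\tau\Big)d\lambda(y).
\]
The integral is $\lesssim\exp(-e_\tau)\cM\lambda(Y_j)$. Combining this with \eqref{up},
\[
\hat\sigma(E')\log\frac1\kappa\le C+Cm^{2/d}D^2+\frac1n\sum_j\log_+\cM\lambda(Y_j).
\]
The right side does not involve $\varepsilon$. The data are independent of $\lambda$ and have a bounded density, so the weak $(1,1)$ maximal inequality bounds its mean by a constant $C_0$ independent of $\delta$. Choose $\delta$ with $\log(1/\kappa)\ge8C_0$. By Markov's inequality, with probability at least $1/2$ we have $\hat\sigma(E')\le1/4$ for all $\varepsilon$. Since $\sigma_0(E)\ge1/2$, testing against $\min\{\operatorname{dist}(\cdot,E),\delta R/2\}$ then gives $W_1(\hat\sigma,\sigma_0)\ge\delta R/8$.
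\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:small}(ii)]
Now let $D=W_2(\hat\nu_{\hat\sigma},\nu_0)$. With $\sigma_0'$ from Lemma \ref{grid}, minimality gives $D\le W_2(\hat\nu_{\sigma_0'},\nu_0)+2W_2(\nu_n,\nu_0)$. Hence $\E D^2\lesssim m^{-2/d}\asymp h^{2\beta+2}$. Spreading an atom of mass $w$ over the bounded density $\nu_0$ costs $\gtrsim w^{1+2/d}$. The weights of $\hat\sigma$ therefore satisfy $M^{-2/d}\sum_k\bs_k^{1+2/d}\lesssim D^2$, and so
\begin{equation}\label{spread}
|\bs|_{\ell^2}\le|\bs|_{\ell^{1+2/d}}\lesssim L^{-2/(d+2)}(m^{2/d}D^2)^{d/(d+2)}.
\end{equation}

Let $f$ be $1$-Lipschitz with mean zero, let $f_h$ be its smooth Fourier cutoff at frequency $1/h$, and put $u=(N^*)^{-1}f_h$. Then $\|f-f_h\|_\infty\lesssim h$, and $u$ lies in a fixed space $\mathcal V$ of dimension $\lesssim L$. Also $\|u\|_{s,k}\lesssim h^{1-\beta-s}$ for $s\ge0$ and $1<k<\infty$, so $\|u\|_\infty\lesssim h^{1-\beta-\delta}$ for any fixed $\delta>0$. With $X_k(u)=\la u,\hat\rho_k-\rho_{x_k}\ra$,
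\[
\la f_h,\hat\sigma-\sigma_0\ra=\la u,\hat\nu_{\hat\sigma}-\nu_0\ra-\sum_k\bs_kX_k(u).
\]
By Taylor's formula along an optimal plan, the first term is $\lesssim\|\nabla u\|_2D+\|D^2u\|_\infty D^2\lesssim h^{-\beta}D+h^{-\beta-2}D^2$. This has mean $O(h)$.

Let $\Xi=\sup\{|X(u)|_{\ell^2}:u\in\mathcal V,\ \|u\|_\infty\le1\}$. For each such $u$, Hoeffding's inequality and independence give $\E\exp(cM|X(u)|_{\ell^2}^2)\le2^L$. A union bound over a $\frac12$-net with at most $5^{\dim\mathcal V}$ points shows that each moment norm of $\Xi$ is $\lesssim\sqrt{L/M}$. The second term is at most $|\bs|_{\ell^2}\|u\|_\infty\Xi$. By \eqref{spread}, H\"older's inequality, and $M\asymp h^{-d\beta}$, its supremum over $f$ has mean
\[
\lesssim h^{1-\beta-\delta}L^{\frac12-\frac2{d+2}}M^{-\frac12}\asymp h^{1-\delta+\frac{d-2}2\left(\beta-\frac d{d+2}\right)}.
\]
This is $O(h)$ for small $\delta$. Kantorovich--Rubinstein duality completes the proof.
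\end{proof}

\subsection{Large simulation}
When $m\gg n$, the simulation need only put the right mass in each of the $n$ cells that are sent to the data points. The price of doing so is much smaller than $m^{-2/d}$.

\begin{proposition}\label{batch}
Let $\nu$ be uniform on $n\ge L$ distinct points. Let $\sigma'$ be a grid measure with weights $\lesssim1/L$ such that $\mu=\nu_{\sigma'}$ is admissible, with potential $\varphi$. Suppose that $\nu$ and $\sigma'$ do not depend on the simulation, that $m\ge n\log^2m$, and that $n$ is large. Then, outside an event of probability $O(1/m)$,
\[
F(\hat\nu_{\sigma'})\le F(\mu)+\la\varphi,\hat\nu_{\sigma'}-\mu\ra+Z,\qquad\text{where }Z\ge0,\quad\E Z\lesssim\frac{n^{1-2/d}\log^2m}m .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the cost of a small move.} Let $\mathcal B(x,y)=\frac12|x-y|^2+g(y)-\varphi(x)$. If $\pi$ couples a measure $\lambda$ with $\nu$, then
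\begin{equation}\label{breg}
F(\lambda)\le F(\mu)+\la\varphi,\lambda-\mu\ra+\int\mathcal B\,d\pi .
\end{equation}
The function $\Psi(x)=\frac12|x|^2-\varphi(x)$ is convex on $\R^d$. At points of differentiability put $\Psi_x(z)=\Psi(x+z)-\Psi(x)-\nabla\Psi(x)\cdot z\ge0$. If $|z|\le w$ and $\Psi$ is differentiable at $x+z$, then expanding the square and using convexity gives
\[
\mathcal B(x,T(x+z))\le\nabla\Psi_x(z)\cdot z-\Psi_x(z)\le\Psi_x(2z)\le\Omega_w(x):=Cw^{-d}\int_{|z'|\le4w}\Psi_x(z')\,dz' .
\]
By periodicity, $\int_{\T}\Psi_x(z')\,dx=\frac12|z'|^2$. Hence $\int\Omega_w\,d\mu\lesssim w^2$.

\emph{Step 2: the size of the required move.} Put $\ell=n^{-1/d}$. Let $(C_j)$ be any partition of $\T$ with $\mu(C_j)\asymp1/n$. Let $\lambda$ be a probability measure with independently placed atoms of fixed weights $\lesssim1/m'$, where $n\log m\le m'\le m$, and suppose $\E\lambda\le2\mu$. Let $e$ be the function equal to $(\lambda-\E\lambda)(C_j)/\mu(C_j)$ on $C_j$. We claim that, with probability $1-O(m^{-2})$,
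\begin{equation}\label{move}
\|e\|_\infty+\ell^{-1}\|\nabla\Delta^{-1}(e\mu)\|_\infty\lesssim(n\log m/m')^{1/2}.
\end{equation}
The bound on $e$ is Bernstein's inequality. For the other term, $\nabla\Delta^{-1}(e\mu)(x)=\la k_x,\lambda-\E\lambda\ra$, where $k_x$ is the conditional expectation under $\mu$, given the partition, of a kernel bounded by $C|x-\cdot|^{1-d}$. Split that kernel at distance $\ell$. The outer part is $O(\ell^{1-d})$ and has squared $L^2$ norm $O(\ell^{2-d})$. The inner part has $L^1$ norm $O(\ell)$, so its conditional expectation is $O(n\ell)=O(\ell^{1-d})$ and has $L^1$ norm $O(\ell)$. Thus $\|k_x\|_\infty\lesssim\ell^{1-d}$ and $\|k_x\|_2^2\lesssim\ell^{2-d}$, and Bernstein's inequality gives the claim at each $x$. A union bound over a grid with polynomially many points extends it to all $x$, because $\nabla\Delta^{-1}$ maps $L^\infty$ into $C^{0,1/2}$.

\emph{Step 3: correction in batches.} Let $M_J=\lceil C_1n\log m/L\rceil$ with $C_1$ large. Choose $J\lesssim\log m$ and write $M=M_0+\dots+M_J$, with $M_t=2^{J-t}M_J$ for $t\ge1$ and $2^JM_J\le M_0\le3\cdot2^JM_J$. Split the samples at each grid point accordingly. With $m_t=LM_t$, this gives $\hat\nu_{\sigma'}=\sum_t(m_t/m)\lambda_t$, where the $\lambda_t$ are independent probability measures with mean $\mu$. Put $w_t=C_2\ell(n\log m/m_t)^{1/2}$, with $C_2$ large depending on $C_1$. Let $C_j$ be the preimages under $T$ of the atoms of $\nu$.

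We construct functions $f_t$, constant on each $C_j$, such that
\[
|f_t|\le\tfrac12,\qquad\int f_t\,d\mu=0,\qquad W_\infty(\mu,(1+f_t)\mu)\le w_t ,
\]
starting from $f_0=0$. For $t<J$, choose a Markov kernel that sends $\mu$ to $(1+f_t)\mu$ with steps of length at most $w_t$. Move the atoms of $\lambda_t$ independently by this kernel, obtaining $\lambda_t'$. Conditionally on earlier batches, Step 2 applies to $\lambda_t'$; call its fluctuation $e_t$. Set $f_{t+1}=-(m_t/m_{t+1})e_t$. On the event \eqref{move}, this function has the required properties, by \eqref{BB}. If \eqref{move} fails, we stop.

For the last batch put $\lambda_J'=(1+f_J)\mu$. Step 2, applied to $\lambda_J$ and a partition into cubes of side $\asymp\ell$, shows that $W_\infty(\lambda_J,\mu)\lesssim\ell$. Hence $W_\infty(\lambda_J,\lambda_J')\le2w_J$. The total probability of failure is $O(1/m)$.

The corrections telescope, so $\sum_t(m_t/m)\lambda_t'$ gives mass $1/n$ to each $C_j$. Moving $\lambda_t$ to $\lambda_t'$ and then applying $T$ therefore couples $\hat\nu_{\sigma'}$ with $\nu$. By \eqref{breg} and Step 1, we may take $Z=\sum_t(m_t/m)\int\Omega_{2w_t}\,d\lambda_t$. Its mean is $\lesssim\sum_t(m_t/m)w_t^2\lesssim\ell^2n\log^2m/m$.
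\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
Put $2\delta=(1-2/d)(2\beta+d)-2d$. This is positive because $\beta\ge d+5$ and $d\ge3$. Since $n\ge h^{-2\beta-d}$, the hypothesis on $m$ gives
\[
\sqrt{L/M}=h^{-d}m^{-1/2}\le h^{\beta+1+\delta}.
\]
The hypotheses also give $L\le n$ and $m\ge n\log^2m$. Choose $q$ so large that $(\beta+1)d/(q+d)\le\delta$. Take $\bar\sigma$ from Proposition \ref{comp} with $r=h$, and condition on the data.

Let $\sigma'$ be the grid measure that Lemma \ref{grid}, with $2\Lambda$ in place of $\Lambda$, associates with $\bar\sigma$. Put $b=\nu_{\sigma'}-\bar\mu$. Then $\|b\|_{s,k}\lesssim h^{\beta-s}$ for $s<\beta-d$ and $1<k<\infty$, so $\nu_{\sigma'}$ is admissible for large $n$. By \eqref{sub} and \eqref{phib},
\[
F(\nu_{\sigma'})-F(\bar\mu)\le\la\varphi_b,b\ra\lesssim\|b\|_{-1,2}^2+\|\xi\|_{-2-\gamma,q}\|b\|_{\gamma,p}+K^3a^2\|b\|_p\lesssim K^3h^{2\beta+2}.
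\]
Also $\|\varphi_b\|_2\lesssim K^3h^{\beta+1}$ by \eqref{phib}. Thus $\la\varphi_b,\hat\nu_{\sigma'}-\nu_{\sigma'}\ra$ is centered with variance $\lesssim K^6h^{2\beta+2}/m\le K^6h^{4\beta+4}$. Minimality and Proposition \ref{batch} now give
\begin{equation}\label{gap}
F(\hat\nu_{\hat\sigma})-F(\bar\mu)\le F(\hat\nu_{\sigma'})-F(\bar\mu)\le O_P(h^{2\beta+2}).
\end{equation}

The sets $\Phi_R$ with $R\ge h$ depend only on the data, and together they have at most $\exp(CL)$ elements. By Hoeffding's inequality and a union bound, with probability at least $1-\exp(-L)$, for all such $R$ and all $\varphi\in\Phi_R$,
\[
\max_k|\la\varphi,\hat\rho_k-\rho_{x_k}\ra|\lesssim\|\varphi\|_\infty\sqrt{L/M}\lesssim K^3R^{\beta+1}h^{\beta+1}.
\]
The same bound then holds for $|\la\varphi,\hat\nu_\sigma-\nu_\sigma\ra|$, for every grid measure $\sigma$. If $\hat\sigma$ has scale $R\ge h$, inequality \eqref{gr} with $\lambda=\hat\nu_{\hat\sigma}$ and Young's inequality give
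\[
F(\hat\nu_{\hat\sigma})-F(\bar\mu)\ge cK^{-1}R^{2\beta+2}-CK^Ch^{2\beta+2}.
\]
With \eqref{gap}, this shows that $R=O_P(h)$ in all cases. The theorem follows from \eqref{scale} and Proposition \ref{comp}. For its last assertion, note that $n^{1-2/d}r_n^{-2\beta-2}=n^{2-2/d-(d-2)/(2\beta+d)}$ when $d=3,4$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AST} L. Ambrosio, F. Stra, and D. Trevisan, \emph{A PDE approach to a 2-dimensional matching problem}, Probab. Theory Related Fields 173 (2019).
\bibitem{BBR} F. Bassetti, A. Bodini, and E. Regazzini, \emph{On minimum Kantorovich distance estimators}, Statist. Probab. Lett. 76 (2006).
\bibitem{BJGR} E. Bernton, P. E. Jacob, M. Gerber, and C. P. Robert, \emph{On parameter estimation with the Wasserstein distance}, Inf. Inference 8 (2019).
\bibitem{BH} B. Bojarski and P. Haj\l asz, \emph{Pointwise inequalities for Sobolev functions and some applications}, Studia Math. 106 (1993).
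\bibitem{CLPS} S. Caracciolo, C. Lucibello, G. Parisi, and G. Sicuro, \emph{Scaling hypothesis for the Euclidean bipartite matching problem}, Phys. Rev. E 90 (2014).
\bibitem{CPT} G. Carlier, P. Pegon, and L. Tamanini, \emph{Convergence rate of general entropic optimal transport costs}, Calc. Var. Partial Differential Equations 62 (2023).
\bibitem{CFN} K. Craig, B. Faktor, and B. Nachman, \emph{Unfolding with a Wasserstein loss}, arXiv:2603.20903.
\bibitem{DFM} J. Dedecker, A. Fischer, and B. Michel, \emph{Improved rates for Wasserstein deconvolution with ordinary smooth error in dimension one}, Electron. J. Stat. 9 (2015).
\bibitem{DM} J. Dedecker and B. Michel, \emph{Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension}, J. Multivariate Anal. 122 (2013).
\bibitem{Fan} J. Fan, \emph{On the optimal rates of convergence for nonparametric deconvolution problems}, Ann. Statist. 19 (1991).
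\bibitem{GJS} N. Garc\'ia Trillos, A. Q. Jaffe, and B. Sen, \emph{Wasserstein-Cram\'er-Rao theory of unbiased estimation}, arXiv:2511.07414.
\bibitem{GHO} M. Goldman, M. Huesmann, and F. Otto, \emph{Quantitative linearization results for the Monge-Amp\`ere equation}, Comm. Pure Appl. Math. 74 (2021).
\bibitem{GKT} M. Goldman, L. Koch, and D. Trevisan, \emph{Large-scale regularity theory for optimal $p$-transport maps and application to concentration in the matching problem}, arXiv:2611.25660.
\bibitem{GMS} A. Gonz\'alez-Sanz, G. Mordant, and S. Sheng, \emph{Empirical optimal transport potentials: fast rates and a functional central limit theorem}, arXiv:2608.00649.
\bibitem{HR} M. Hoffmann and M. Reiss, \emph{Nonlinear estimation for linear inverse problems with error in the operator}, Ann. Statist. 36 (2008).
\bibitem{JK} S. Jasin and S. Kumar, \emph{A re-solving heuristic with bounded revenue loss for network revenue management with customer choice}, Math. Oper. Res. 37 (2012).
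\bibitem{Led} M. Ledoux, \emph{On optimal matching of Gaussian samples}, Zap. Nauchn. Sem. POMI 457 (2017).
\bibitem{McC} R. J. McCann, \emph{Polar factorization of maps on Riemannian manifolds}, Geom. Funct. Anal. 11 (2001).
\bibitem{Pey} R. Peyre, \emph{Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance}, ESAIM Control Optim. Calc. Var. 24 (2018).
\bibitem{RS} J. Rousseau and C. Scricciolo, \emph{Wasserstein convergence in Bayesian and frequentist deconvolution models}, arXiv:2309.15300.
\bibitem{Sc} C. Scricciolo, \emph{Adaptive minimax multivariate $L^1$-deconvolution: harmonic-mean rates under noise filtering, and a 1-Wasserstein equivalence}, arXiv:2610.11760.
\bibitem{ST} J. S\"ohl and M. Trabs, \emph{A uniform central limit theorem and efficiency for deconvolution estimators}, Electron. J. Stat. 6 (2012).
\bibitem{Tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.
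\bibitem{vdV} A. W. van der Vaart, \emph{Asymptotic Statistics}, Cambridge University Press, 1998.
\end{thebibliography}

\appendix
\section{Supplementary Material}

\subsection{The minimax lower bound}\label{app:lower}
We complete the proof of Theorem \ref{thm:rate}. The minimax risk is nonincreasing in $n$, so we may assume that $n$ is large. Choose $j$ with $2^{j(2\beta+d)}\asymp n$, and select $\asymp2^{jd}$ of the wavelets $\psi_{ji}$ with disjoint supports. For a binary vector $\omega$, let $\sigma_\omega=1+c\sum_i\omega_i\psi_{ji}$. This lies in $\cS_\Lambda$ for $c$ small.

If $\omega$ and $\omega'$ differ in one coordinate, then
\[
\chi^2(\nu_{\sigma_\omega},\nu_{\sigma_{\omega'}})\lesssim c^2\|\psi_{ji}\|_{-\beta,2}^2\lesssim c^2/n .
\]
For general $\omega,\omega'$, the function $2^{-j}\sum_i(\omega_i-\omega_i')\psi_{ji}$ has Lipschitz constant $O(1)$. Testing against it gives $W_1(\sigma_\omega,\sigma_{\omega'})\gtrsim c\,2^{-j(d+1)}|\omega-\omega'|_{\ell^1}$. By Assouad's lemma \cite[Theorem 2.12]{Tsy}, the minimax risk is $\gtrsim2^{-j}$. The bound also applies to estimators that use a simulation, since the law of the simulation does not depend on $\sigma_0$. \qed

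\subsection{Binned least squares}
\begin{proof}[Proof of Theorem \ref{thm:small}(iii)]
Let $\Pi$ replace a measure by its histogram density on the cubes $Q_k$. Then $\sigma_{\rm bin}$ minimizes $\|\Pi(\hat\nu_\sigma-\nu_n)\|_2$. Note that $M^{-1/2}\asymp h^\beta$. Put $X_k=\Pi(\hat\rho_k-\rho_{x_k})$. For every allowed $\sigma$,
\[
\|\Pi(\hat\nu_\sigma-\nu_\sigma)\|_2\le2\Lambda Z,\qquad Z:=\sup_{\|f\|_2\le1}\frac1L\sum_k|\la f,X_k\ra| .
\]
Let $\sigma^u$ be the uniform grid measure. By Lemma \ref{grid}, $\|\Pi(\nu_{\sigma^u}-N1)\|_\infty\le h^{-d/2}\|\nu_{\sigma^u}-N1\|_2\lesssim h^{\beta-d/2}$, so $\Pi\nu_{\sigma^u}$ is bounded. For each fixed $f$, therefore,
\[
\frac1L\sum_k\E|\la f,X_k\ra|\le\Big(\frac1M\int(\Pi f)^2\,d\nu_{\sigma^u}\Big)^{1/2}\lesssim M^{-1/2}.
\]
Also $\E\|X_k\|_2^2\le L/M$. Symmetrization and the contraction principle give
\[
\E Z\lesssim M^{-1/2}+\frac1L\Big(\sum_k\E\|X_k\|_2^2\Big)^{1/2}\lesssim h^\beta .
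\]
Moreover, $\E\|\Pi(\nu_n-\nu_0)\|_2^2\le L/n\lesssim h^{2\beta}$. The grid measure $\sigma_0'$ of Lemma \ref{grid} is allowed and satisfies $\|\nu_{\sigma_0'}-\nu_0\|_2\lesssim h^\beta$. By minimality, $G:=N(\sigma_{\rm bin}-\sigma_0)$ obeys $\E\|\Pi G\|_2\lesssim h^\beta$.

Fix $0<s<\min\{1,\beta-d/2\}$. Lemma \ref{pos} with exponent $2$ gives
\[
\|G-\Pi G\|_2\lesssim h^s\|G\|_{s,2}\lesssim h^s\|G\|_2^{1-s/\beta}.
\]
By Young's inequality, $\|G\|_2\lesssim\|\Pi G\|_2+h^\beta$. Using Lemma \ref{pos} once more, now with the exponent $p$ of \S\ref{sec:growth},
\[
W_1(\sigma_{\rm bin},\sigma_0)\lesssim\|\sigma_{\rm bin}-\sigma_0\|_{-1,p}\lesssim\|\sigma_{\rm bin}-\sigma_0\|_{-\beta,p}^{1/\beta}\lesssim\|G\|_2^{1/\beta}.
\]
Jensen's inequality gives $\E\,W_1(\sigma_{\rm bin},\sigma_0)\lesssim h$.
\end{proof}

\end{document}
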